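\documentclass{llncs}

\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{fact}[theorem]{Fact}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\HG}{\mathcal{H}}
\newcommand{\boQ}{\mathbf{Q}}
\newcommand{\size}[1]{\lVert #1 \rVert}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\ECSP}{\mathrm{ECSP}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\Crit}{\mathit{Crit}}
\newcommand{\ctw}{\mathit{ctw}}
\newcommand{\alg}{\texttt{DistantOrAll}}
\newcommand{\eop}{\hfill$\lhd$}

\begin{document}

\title{Beyond Cores: A Complete Structural Classification\\ for Computing a Bounded Number of CSP Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

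\begin{abstract}
The complexity of deciding whether a CSP instance has a solution is governed by the core of its left-hand structure. This stops being true as soon as a second solution is requested. We classify the problem of computing $t$ solutions, for arbitrary left-hand structures and output variables, and more generally for all unions of conjunctive queries, with self-joins allowed. From the query alone we compute a finite set of \emph{critical hypergraphs}. Without any complexity assumption, for every sufficiently large constant $t$, the optimal running-time exponent is that of the hardest decision problem over these hypergraphs. Two dichotomies follow. Under the sparse hyperclique hypothesis, every constant number of solutions is computable in linear time if, and only if, the critical hypergraphs are acyclic. Assuming $\FPT\neq\Wone$, a recursively enumerable class of bounded arity is fixed-parameter tractable, in the query and $t$, if, and only if, they have bounded treewidth.

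The latter dichotomy extends to computing either all solutions or $t$ pairwise distant ones. Under the same assumptions, this gives a hierarchy of necessary conditions for enumeration with polynomial delay, and these conditions characterize incremental fixed-parameter time on classes of bounded \emph{breadth}. The classification of polynomial delay for unrestricted classes is not settled here.
\end{abstract}

\section{Introduction}

\subsection{Constraint Satisfaction and Cores}

A constraint satisfaction problem (CSP) asks for homomorphisms from a left-hand structure $\A$, which describes variables and constraint scopes, to a right-hand structure $\B$, which describes the allowed tuples of values. In database terms, $\A$ is a conjunctive query and $\B$ is a database. The structural theory of CSPs studies how the cost of this task depends on $\A$ when $\B$ is arbitrary.

For the decision problem, the theory has two steps. First, $\A$ is replaced by its \emph{core}. This accounts for all the effects of using a relation symbol in several constraints (\emph{self-joins}). Second, one studies the hypergraph of the core, as if all its constraints had unrelated relations. For recursively enumerable classes of bounded arity, and assuming $\FPT\neq\Wone$, the tractable cases are exactly those where this hypergraph has bounded treewidth~\cite{DKV02,GSS01,G07}. The picture extends to unions of conjunctive queries~\cite{C14}.

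\subsection{Computing More Than One Solution}

When several solutions are wanted, the first step breaks down. Bulatov, Dalmau, Grohe, and Marx~\cite{BDGM09} observed that the disjoint union of a loop and a clique has a trivial core, although finding a second solution amounts to finding a clique. They also showed that suitable sequences of endomorphisms allow enumeration \emph{with polynomial delay} (WPD) for some structures of unbounded treewidth. So neither the core nor the full structure is the right object to decompose.

Greco and Scarcello~\cite{GS10} studied solutions projected to output variables, and obtained dichotomies in two settings. In one, every output variable has its own domain constraint. In the other, the class is closed under minors and output variables are arbitrary. Carmeli and Segoufin~\cite{CS23} investigated self-joins at the level of linear time. They gave a sufficient condition and a necessary condition for linear delay, together with examples covered by neither. Their necessary condition rests on the hardness of computing a constant number of solutions, and applies to projection-free queries all of whose endomorphisms are idempotent. Unions of queries raise similar difficulties~\cite{CK21,BC22}.

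The common obstacle is that a reduction designed for one way of mapping $\A$ into $\B$ creates solutions that map $\A$ in other ways, and these may flood the output. We look for an object that plays, for several solutions, the role that the core plays for one. Three choices determine our setting.

\smallskip
(\emph{How many solutions?}) Our main problem asks for $t$ solutions, or for all of them if there are fewer, where $t$ is a parameter. This is what a \texttt{LIMIT} clause asks of a database system, and it is the first thing any enumeration algorithm must achieve. Bonifati et al.~\cite{B22} gave algorithms for such threshold queries under width restrictions. We are not aware of an earlier classification.

\smallskip
(\emph{How different should they be?}) More generally, for a fixed $d\geq 0$, we ask for either all solutions or $t$ solutions that pairwise differ in more than $d$ positions. Diverse answers have been studied for their own sake~\cite{MPS23}. For us, $d$ also yields stronger lower bounds for ordinary enumeration.

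\smallskip
(\emph{Which decomposition method?}) None is fixed in advance. We reduce, in both directions, to decision problems over plain hypergraphs. Any algorithm or lower bound for those problems, present or future, is therefore inherited.

\subsection{Contribution}

\paragraph{Computing a bounded number of solutions:}
\begin{description}
\item[(1)] With every union of conjunctive queries $Q$ and every $d$, we associate a computable finite set $\Crit_d(Q)$ of \emph{critical hypergraphs} (Section~\ref{sec:critical}).
\item[(2)] We solve the problem above by solving CSP instances over these hypergraphs (Theorem~\ref{thm:alg}). Conversely, each of these CSPs reduces to our problem in linear time (Theorem~\ref{thm:reduction}). For $d=0$, this identifies the optimal exponent for all sufficiently large constants $t$, with no complexity assumption and no restriction on $Q$ (Theorem~\ref{thm:exponent}).
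\item[(3)] We derive a dichotomy for linear time under the sparse hyperclique hypothesis (Theorem~\ref{thm:linear}), and one for fixed-parameter tractability of recursively enumerable classes of bounded arity under $\FPT\neq\Wone$ (Theorem~\ref{thm:fpt}).
\end{description}

\paragraph{Enumerating all solutions} (for such classes, and under $\FPT\neq\Wone$):
\begin{description}
\item[(1)] Tractable enumeration, even in total time, requires $\Crit_d$ to have bounded treewidth for every $d$ (Theorem~\ref{thm:necessary}). The lower bounds in the two dichotomies of~\cite{GS10} are instances of the cases $d=0$ and $d=4$.
\item[(2)] On classes of bounded \emph{breadth}, this condition is equivalent to enumerability in incremental fixed-parameter time (Theorem~\ref{thm:breadth}). On sufficiently high Cartesian powers of conjunctive queries, the case $d=0$ characterizes fixed-parameter delay (Theorem~\ref{thm:powers}).
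\end{description}

We do not classify polynomial delay for all classes. Section~\ref{sec:limits} shows that the remaining cases involve the growth rate of the exponent of the clique problem.

Some ingredients are borrowed. Tagging values with variables is standard~\cite{G07,BDG07,CS23}. Using easy solutions to help compute harder ones goes back to~\cite{BDGM09,CK21,CS23}. The step that makes our bounds meet is the choice of the homomorphism along which to tag. We take it minimal in the divisibility preorder that semigroup theory knows as Green's $\mathcal{R}$-preorder~\cite{Green51}.

\section{Preliminaries: Structures, Queries, and Hypergraphs}

All structures are finite and relational, and $A$ denotes the universe of $\A$. Substructures need not be induced. We assume that every element of a left-hand structure occurs in one of its tuples. Maps are applied to tuples entrywise, and $gf$ means $g\circ f$.

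A \emph{query} $Q$ is a finite nonempty family of left-hand structures over a common vocabulary, its \emph{members}. Each member $\A$ comes with a tuple $o_\A\in A^m$ of output variables, where $m\geq 0$ is the same for all members. The set of \emph{solutions} of $Q$ on $\B$ is
\[
Q(\B)=\{h(o_\A)\mid \A\in Q \text{ and } h:\A\to\B \text{ is a homomorphism}\}.
\]
The homomorphism $h$ is a \emph{certificate} for $h(o_\A)$. A query with one member is \emph{conjunctive}; this is the setting of~\cite{GS10}. The \emph{arity} of $Q$ is the maximum arity of its relation symbols. Throughout, $n=\size{\B}\geq|B|$ is the size of $\B$, and
\[
k=\max_{\A\in Q}|A|,\qquad t_Q=\max_{\A\in Q}|Q(\A)|.
\]
For a conjunctive query without projection, $t_Q$ is the number of endomorphisms.

\begin{definition}\em
Fix $d\geq0$. Two tuples are \emph{distant} if they differ in more than $d$ positions. The problem $\ECSP_d(Q)$ is: given $\B$ and $t\geq 1$, output either the set $Q(\B)$ or $t$ pairwise distant elements of it. \hfill$\Box$
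\end{definition}

Thus, up to truncating the output, $\ECSP_0(Q)$ asks for $\min(t,|Q(\B)|)$ solutions.

We use the RAM model. When $Q$ is fixed, constants in $O(\cdot)$ may depend on $Q$ and $d$, but not on $t$ or $\B$. The \emph{delay} of an enumeration includes the time before the first solution and after the last. For a class of queries, and for some computable function $\mu$, we speak of
\begin{itemize}
\item \emph{FPT delay}, if the delay is $\mu(Q)\,n^{O(1)}$;
\item \emph{incremental FPT time}, if for all $t$ the algorithm outputs $t$ solutions, or finishes, within time $\mu(Q)(n+t)^{O(1)}$;
\item \emph{FPT total time}, if it finishes within time $\mu(Q)(n+|Q(\B)|)^{O(1)}$.
\end{itemize}
Enumeration WPD implies the first property, and each property implies the next.

Let $\HG$ be a hypergraph in which every node lies in a hyperedge. An instance of $\CSP(\HG)$ consists of a nonempty domain $\Delta$ and, for each hyperedge $e$, a list $\rho_e$ of maps $e\to\Delta$. It is \emph{satisfiable} if some map from the nodes to $\Delta$ restricts to an element of $\rho_e$ on every $e$. This is the evaluation problem for a Boolean conjunctive query without self-joins. Put
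\[
\alpha(\HG)=\inf\{c\geq 1\mid \CSP(\HG)\text{ is decidable in time }O(N^c)\text{ on instances of size }N\}.
\]
By binary search on the value of each node, a satisfying assignment can be found with $O(\log N)$ decisions on instances of size at most $N$.

A hypergraph is \emph{acyclic} if it has a join tree. Its \emph{treewidth} is that of its Gaifman graph. The empty hypergraph is acyclic and has treewidth $0$.

The \emph{sparse hyperclique hypothesis} says that for no $\ell\geq3$ can one decide, in time linear in the number of hyperedges, whether an $(\ell-1)$-uniform hypergraph contains a complete subhypergraph on $\ell$ nodes.\footnote{This hypothesis only excludes linear time. It should not be confused with the hypothesis that brute force is essentially optimal for hypercliques, which has been refuted~\cite{ALPPW26,CIMY26,F26}. We use it only in Theorem~\ref{thm:linear} and Theorem~\ref{thm:powers}(2).} We use the following known results.

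\begin{fact}\label{fact:known}\mbox{}
\begin{enumerate}
\item[(a)] If $\HG$ is acyclic, then in linear time one can find a satisfying assignment for an instance of $\CSP(\HG)$, or conclude that there is none~\cite{Y81}.
\item[(b)] If $\HG$ is cyclic, then $\CSP(\HG)$ is not decidable in linear time, under the sparse hyperclique hypothesis (\cite{BB13}; see \cite[Theorem~2]{CS23}).
\item[(c)] Fix $w$. Given an instance whose hypergraph has treewidth at most $w$, and a set of nodes, the restrictions of the satisfying assignments to this set can be enumerated WPD~\cite{BDGM09,GS10}.
\item[(d)] There are computable functions $\gamma,\mu$ with the following property. Given a graph $G$, an integer $\ell$, and a hypergraph $\HG$ of treewidth at least $\gamma(\ell)$ with hyperedges of size at most $a$, one can build in time $\mu(\HG)\size{G}^{O(a)}$ an instance of $\CSP(\HG)$ that is satisfiable if, and only if, $G$ has an $\ell$-clique~\cite{GSS01,G07}.
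\end{enumerate}
\end{fact}

\section{Critical Homomorphisms and Critical Hypergraphs}\label{sec:critical}

Fix a query $Q$ and an integer $d\geq0$. A \emph{pattern} is a pair $(\T,X)$ with $\T\in Q$ and $X\subseteq T$. The reader may think of $X$ as the variables of $\T$ whose values occur in solutions that have already been found.

\begin{definition}\label{def:critical}\em
Let $(\T,X)$ be a pattern. A tuple in $T^m$ is \emph{escaping} if more than $d$ of its positions hold elements outside $X$. It is \emph{decisive} if it is escaping or equal to $o_\T$.

A homomorphism $g:\A\to\T$, with $\A\in Q$, is \emph{decisive} if $g(o_\A)$ is decisive. It is \emph{critical} if it is decisive and, for every $\A'\in Q$ and every homomorphism $f:\A'\to\A$ such that $gf$ is decisive, there is a homomorphism $f':\A\to\A'$ with $gff'=g$. \hfill$\Box$
\end{definition}

In words, whatever is composed with a critical homomorphism either destroys its decisiveness or can be undone.

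\begin{lemma}\label{lem:exists}
Every pattern has a critical homomorphism.
\end{lemma}
\begin{proof}
For $g:\A\to\T$, let $J(g)$ be the finite set of pairs $(\A',gf)$, where $\A'\in Q$ and $f:\A'\to\A$ is a homomorphism. The identity of $\T$ is decisive, so we may choose a decisive $g$ with $|J(g)|$ minimum. Suppose that $gf$ is decisive. Since $J(gf)\subseteq J(g)$, minimality gives $J(gf)=J(g)$. Now $(\A,g)\in J(g)$, so $g=gff'$ for some $f'$. \eop
\end{proof}

Given $g:\A\to\T$, a \emph{$g$-core} is an inclusion-minimal substructure $\CC$ of $\A$ for which there is a homomorphism $r:\A\to\CC$ with $gr=g$. It is the usual core of $\A$ after each variable $x$ has been given the color $g(x)$.

\begin{lemma}\label{lem:rigid}
If $\CC$ is a $g$-core and $u$ is an endomorphism of $\CC$ with $gu=g|_C$, then $u$ is an automorphism.
\end{lemma}
\begin{proof}
We have $gur=gr=g$, and $ur$ maps $\A$ into the substructure of $\CC$ induced by $u(C)$. By minimality, $u(C)=C$. A bijective endomorphism of a finite structure is an automorphism. \eop
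\end{proof}

\begin{definition}\label{def:crit}\em
Let $g$ be critical for $(\T,X)$, let $\CC$ be a $g$-core, and put $Y=C\setminus g^{-1}(X)$. The associated \emph{critical hypergraph} has node set $Y$. For each tuple of $\CC$ with an entry in $Y$, it has a hyperedge consisting of the entries of that tuple that lie in $Y$.

The set of critical hypergraphs, over all choices of $(\T,X)$, $g$, and $\CC$, is $\Crit_d(Q)$. The maximum treewidth of its elements is the \emph{critical treewidth} $\ctw_d(Q)$. \hfill$\Box$
\end{definition}

All these objects can be computed from $Q$ and $d$ by exhaustive search.

\begin{example}\label{ex:main}
For $\ell\geq4$ and $s\geq0$, let $\A_{\ell,s}$ be the undirected graph that is the disjoint union of a vertex $z$ with a loop, a clique $K_\ell$, and $s$ triangles. Let $Q_{\ell,s}$ be the conjunctive query that outputs each of its variables.

Take $s=1$, $d=0$, and $X=\{z\}$. Let $g$ send $z$ and $K_\ell$ to $z$, and send the triangle into $K_\ell$. Both $g$ and the identity are decisive. The identity is not critical, because $g$ has no right inverse. On the other hand, $g$ is critical: if $gf$ is decisive, then $f$ permutes the triangle, and undoing this permutation gives back $g$. The $g$-core consists of the loop and the triangle, so the critical hypergraph is a triangle. Note that $g$ is not idempotent. \eop
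\end{example}

Bounded treewidth of the core can be expressed without cores, through homomorphic equivalence. Critical treewidth has a similar description, which is often easier to check.

\begin{proposition}\label{prop:factor}
We have $\ctw_d(Q)\leq w$ if, and only if, for every pattern $(\T,X)$ there are a member $\A'$, a structure $\Ss$, and homomorphisms $f:\A'\to\Ss$ and $e:\Ss\to\T$ such that $ef$ is decisive and the Gaifman graph of $\Ss$, with $e^{-1}(X)$ deleted, has treewidth at most $w$.
\end{proposition}
\begin{proof}
If $\ctw_d(Q)\leq w$, take a critical $g$ for the pattern, and let $\Ss=\CC$, $f=r$, and $e=g|_C$.

Conversely, let $g:\A\to\T$, $\CC$, $r$, and $Y$ define a critical hypergraph for $(\T,X)$. Apply the hypothesis to the pattern $(\A,X')$ with $X'=g^{-1}(X)$, obtaining $f:\A'\to\Ss$ and $e:\Ss\to\A$. The tuple $ef(o_{\A'})$ equals $o_\A$ or has more than $d$ positions outside $X'$. In both cases $gef$ is decisive for $(\T,X)$. Hence $geff'=g$ for some $f':\A\to\A'$.

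Let $j=ff'|_C$. By Lemma~\ref{lem:rigid}, $rej$ is an automorphism of $\CC$, so $j:\CC\to\Ss$ is injective. Since $gej=g|_C$, the set $j(Y)$ avoids $e^{-1}(X')$. Thus $j$ embeds the Gaifman graph of the critical hypergraph in a graph of treewidth at most $w$. \eop
\end{proof}

In particular, $\ctw_d(Q)$ is nondecreasing in $d$.

\begin{example}\label{ex:main2}
We claim that $\ctw_d(Q_{\ell,s})\leq2$ if $3s>d$, and that $\ctw_d(Q_{\ell,s})=\ell-1$ otherwise.

Let $3s>d$. If $K_\ell$ has three vertices outside $X$, let $\Ss$ consist of the loop and the $s$ triangles, let $f$ collapse $K_\ell$ to $z$, and let $e$ send every triangle onto those three vertices. If it has at most two, let $f$ and $e$ be the identity. Proposition~\ref{prop:factor} gives the bound $2$.

Let $3s\leq d$ and $X=\{z\}$. An endomorphism that sends $K_\ell$ to $z$ is not decisive. So a critical $g$ permutes $K_\ell$, and $gr=g$ shows that $r(K_\ell)$ is an $\ell$-clique within $Y$. \eop
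\end{example}

\section{Computing a Bounded Number of Solutions}

For each pattern $\pi=(\T,X)$, fix a critical homomorphism $g_\pi:\A_\pi\to\T$, a $g_\pi$-core $\CC_\pi$ with its map $r_\pi$, and the resulting critical hypergraph $\HG_\pi$ with node set $Y_\pi$. Put $c_\pi=r_\pi(o_{\A_\pi})$. Then $g_\pi(c_\pi)=g_\pi(o_{\A_\pi})$ is decisive.

Call $\pi$ \emph{open} if $g_\pi(c_\pi)$ is escaping, and \emph{closed} otherwise. For an open pattern, $c_\pi$ has more than $d$ positions in $Y_\pi$. For a closed pattern, it has at most $d$ such positions, and $g_\pi(c_\pi)=o_\T$.

Given $D\subseteq B$, say that a homomorphism $h:\CC_\pi\to\B$ \emph{respects} $D$ if $h^{-1}(D)=C_\pi\setminus Y_\pi$. The algorithm in Figure~\ref{fig:alg} maintains the set $D$ of values in the solutions found so far. It uses open patterns to find distant solutions for as long as possible. When they are exhausted, the closed patterns supply all solutions.

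\begin{figure}[t]
\centering
\fbox{\parbox{0.93\textwidth}{
\textbf{Input}: a structure $\B$ and an integer $t\geq1$;\\
\textbf{Output}: $Q(\B)$, or $t$ pairwise distant elements of $Q(\B)$;

\smallskip
\begin{tabular}{@{}r@{\ \ }l@{}}
1. & let $F:=\emptyset$ and $D:=\emptyset$;\\
2. & \textbf{while} there are an open $\pi$ and a homomorphism $h:\CC_\pi\to\B$ respecting $D$ \textbf{do}\\
3. & \qquad add $h(c_\pi)$ to $F$, and add its entries to $D$;\\
4. & \qquad \textbf{if} $|F|=t$ \textbf{then return} $F$;\\
5. & \textbf{return} $\{h(c_\pi)\mid \pi\text{ is closed and }h:\CC_\pi\to\B\text{ respects }D\}$.
\end{tabular}}}
\caption{\textbf{Algorithm} \alg.}\label{fig:alg}
\end{figure}

A \emph{call} is a request for a satisfying assignment, if there is one, of an instance of $\CSP(\HG)$ of size $O(n)$, where $\HG\in\Crit_d(Q)$.

\begin{theorem}\label{thm:alg}
\alg\ solves $\ECSP_d(Q)$, with a certificate for each solution. It can be implemented in $O(t^{k+1}+t^kn^d)$ rounds, each consisting of $O(n)$ steps and at most one call. The hidden constants are computable from $Q$ and $d$.
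\end{theorem}
\begin{proof}
For every homomorphism $h:\CC_\pi\to\B$, the tuple $h(c_\pi)$ is a solution with certificate $hr_\pi$. A tuple added at Step~3 has more than $d$ positions outside the current set $D$. So it is distant from every earlier element of $F$, and Step~4 is correct.

Suppose that Step~5 is reached. Let $\varphi(o_\T)$ be any solution, where $\T\in Q$ and $\varphi:\T\to\B$. Consider the pattern $\pi=(\T,\varphi^{-1}(D))$ and the homomorphism $h=\varphi g_\pi|_{C_\pi}$. By the definition of $Y_\pi$, the map $h$ respects $D$. Since the loop has ended, $\pi$ is closed. Hence $h(c_\pi)=\varphi(g_\pi(c_\pi))=\varphi(o_\T)$, and this solution is returned.

For the implementation, fix $\pi$ and a map $\psi:C_\pi\setminus Y_\pi\to D$. First check that $\psi$ preserves the tuples of $\CC_\pi$ with no entry in $Y_\pi$. For each other tuple, select from the corresponding relation of $\B$ the rows that agree with $\psi$, give equal values to repeated variables, and avoid $D$ on $Y_\pi$. Project these rows to the variables in $Y_\pi$, and intersect the lists that belong to the same hyperedge. With radix sort this takes time $O(n)$. The result is an instance of $\CSP(\HG_\pi)$ whose satisfying assignments are exactly the extensions of $\psi$ to homomorphisms respecting $D$.

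There are at most $|Q|2^k$ patterns. For each, there are at most $(mt+1)^k$ maps $\psi$, because $|D|\leq mt$. The test at Step~2 is made at most $t$ times, which gives $O(t^{k+1})$ rounds. At Step~5, for each closed $\pi$ and each $\psi$, we also try all values for the at most $d$ variables of $c_\pi$ in $Y_\pi$. These choices determine $h(c_\pi)$, and one call decides whether a suitable $h$ exists. This gives $O(t^kn^d)$ rounds. Duplicates are removed by radix sort. \eop
\end{proof}

\subsection{Every Critical Hypergraph Must Be Paid For}

We now show that no algorithm can avoid the problems solved by the calls.

\begin{theorem}\label{thm:reduction}
Let $\HG\in\Crit_d(Q)$. From an instance $I$ of $\CSP(\HG)$ one can build, in time $O(\size{I})$, a structure $\B_I$ and a constant-time test that declares some tuples \emph{marked}, so that:
\begin{enumerate}
\item[(1)] $I$ is satisfiable if, and only if, $Q(\B_I)$ contains a marked tuple;
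\item[(2)] the unmarked tuples of $Q(\B_I)$ fall into fewer than $t_Q$ groups, and in each group all tuples agree outside a fixed set of at most $d$ positions.
\end{enumerate}
In particular, there are fewer than $t_Q|B_I|^d$ unmarked solutions, and any $t_Q$ pairwise distant solutions include a marked one. The construction and its constants are computable from $Q$, $d$, and $\HG$.
\end{theorem}
\begin{proof}
Let $\HG$ arise from the pattern $(\T,X)$, the critical homomorphism $g:\A\to\T$, and the $g$-core $\CC$ with its map $r$. Put $Y=C\setminus g^{-1}(X)$, and let $I=(\Delta,(\rho_e)_e)$. The universe of $\B_I$ is
\[
(Y\times\Delta)\ \cup\ ((C\setminus Y)\times\{*\}).
\]
Let $(x_1,\dots,x_a)\in R^{\CC}$ and $e=\{x_1,\dots,x_a\}\cap Y$. For every $\theta\in\rho_e$, put the tuple
\[
\big((x_1,\theta(x_1)),\dots,(x_a,\theta(x_a))\big)
\]
in $R^{\B_I}$, where $\theta(x)=*$ for $x\notin Y$. If $e=\emptyset$, let $\rho_e$ consist of the empty map. The projection $p:\B_I\to\CC$ to the first component is a homomorphism. Declare $\bar b\in B_I^m$ marked if $gp(\bar b)$ is decisive.

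\smallskip
(1) Let $\sigma$ satisfy $I$, and extend it by $*$ outside $Y$. Then $v(x)=(x,\sigma(x))$ defines a homomorphism $v:\CC\to\B_I$. The solution $vr(o_\A)$ is marked, since $gpvr(o_\A)=gr(o_\A)=g(o_\A)$.

Conversely, let $h(o_{\A'})$ be marked, where $\A'\in Q$ and $h:\A'\to\B_I$. Then $f=ph$ is a homomorphism from $\A'$ to $\CC\subseteq\A$, and $gf$ is decisive. As $g$ is critical, there is $f':\A\to\A'$ with $gff'=g$. By Lemma~\ref{lem:rigid}, $u=ff'|_C$ is an automorphism of $\CC$. Therefore
\[
v=hf'u^{-1}:\CC\to\B_I
\]
is a homomorphism and $pv$ is the identity. Write $v(x)=(x,\sigma(x))$. For each $\bar x\in R^{\CC}$, the tuple $v(\bar x)\in R^{\B_I}$ has first components $\bar x$, so it was generated by $\bar x$. This says that $\sigma|_e\in\rho_e$ for the hyperedge $e$ of $\bar x$. Hence $\sigma|_Y$ satisfies $I$.

\smallskip
(2) Group the unmarked solutions $\bar b$ by the tuple $p(\bar b)$. This tuple belongs to $Q(\A)$. It differs from $o_\A\in Q(\A)$, because $g(o_\A)$ is decisive. So there are fewer than $t_Q$ groups. Since $gp(\bar b)$ is not escaping, $p(\bar b)$ has at most $d$ positions in $Y$. At every other position the entry of $\bar b$ has the form $(x,*)$, and is determined by $p(\bar b)$. \eop
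\end{proof}

\subsection{Tight Characterizations}

Let $\alpha_d(Q)$ be the maximum of $\alpha(\HG)$ over $\HG\in\Crit_d(Q)$. The \emph{optimal exponent} of a problem is the infimum of the reals $c\geq1$ for which it can be solved in time $O(n^c)$.

\begin{theorem}\label{thm:exponent}
Let $Q$ be any query, and fix $t\geq t_Q$. The optimal exponent for computing $\min(t,|Q(\B)|)$ solutions is exactly $\alpha_0(Q)$. More generally, the optimal exponent of $\ECSP_d(Q)$ with this $t$ lies between $\alpha_d(Q)$ and $\alpha_d(Q)+d$.
\end{theorem}
\begin{proof}
For every $\varepsilon>0$, a call can be answered in time $O(n^{\alpha_d(Q)+\varepsilon})$. So Theorem~\ref{thm:alg} gives the upper bound. For the lower bound, let $I$ be an instance over a critical hypergraph, and solve $\ECSP_d(Q)$ on $(\B_I,t)$. The output is either $Q(\B_I)$ or a set of at least $t_Q$ pairwise distant solutions. In both cases, by Theorem~\ref{thm:reduction}, it contains a marked tuple if, and only if, $I$ is satisfiable. \eop
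\end{proof}

Since Theorem~\ref{thm:alg} is polynomial in $t$, the exponent is the same for $t=t_Q$ and for $t=n^{o(1)}$. All the difficulty is present once we ask for as many solutions as the query has on its own members.

\begin{theorem}\label{thm:linear}
Assume the sparse hyperclique hypothesis. For every query $Q$, the following are equivalent:
\begin{enumerate}
\item[(1)] every hypergraph in $\Crit_0(Q)$ is acyclic;
\item[(2)] given $\B$ and $t$, one can compute $\min(t,|Q(\B)|)$ solutions in time $O(t^{k+1}n)$;
\item[(3)] given $\B$, one can compute $\min(t_Q,|Q(\B)|)$ solutions in time $O(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:alg} and Fact~\ref{fact:known}(a) give $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is immediate. Under (3), the reduction in the previous proof decides $\CSP(\HG)$ in linear time for every $\HG\in\Crit_0(Q)$. Fact~\ref{fact:known}(b) then gives (1). \eop
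\end{proof}

\begin{theorem}\label{thm:fpt}
Assume $\FPT\neq\Wone$. Fix $d\geq0$, and let $\boQ$ be a recursively enumerable class of queries of bounded arity. The following are equivalent, where $Q\in\boQ$ is part of the input and $\mu$ stands for a computable function:
\begin{enumerate}
\item[(1)] $\ctw_d$ is bounded on $\boQ$;
\item[(2)] $\ECSP_d(Q)$ is solvable in time $\mu(Q)\,t^{k+1}n^{O(1)}$;
\item[(3)] $\ECSP_d(Q)$ is solvable in time $\mu(Q,t)\,n^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $(1)\Rightarrow(2)$, compute the critical homomorphisms and their cores, and run \alg, answering the calls by Fact~\ref{fact:known}(c). The implication $(2)\Rightarrow(3)$ is immediate.

Suppose that (3) holds and (1) fails. Given a graph $G$ and an integer $\ell$, enumerate $\boQ$ until a query $Q$ appears with some $\HG\in\Crit_d(Q)$ of treewidth at least $\gamma(\ell)$. This search terminates and depends only on $\ell$. The size of the hyperedges of $\HG$ is at most the arity bound of $\boQ$. Build the instance $I$ of Fact~\ref{fact:known}(d), and decide it by solving $\ECSP_d(Q)$ on $(\B_I,t_Q)$. The total time is $\mu'(\ell)\size{G}^{O(1)}$ for a computable $\mu'$. So the clique problem is fixed-parameter tractable, a contradiction. \eop
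\end{proof}

\begin{remark}
For $d=0$, the same criteria govern the problem of merely deciding whether $|Q(\B)|\geq t$, with $t$ a constant or a parameter. Indeed, an algorithm for that problem determines $t'=\min(t,|Q(\B)|)$. Certificates for $t'$ solutions use at most $L=t\size{Q}$ tuples of $\B$. Split the tuples of $\B$ into $L+1$ nearly equal parts. Some part can be deleted while keeping $t'$ solutions, and the algorithm finds such a part. Discard the elements left in no tuple, and repeat until at most $L$ tuples remain. Then use exhaustive search. The sizes decrease geometrically, so the overhead is a factor depending only on $Q$ and $t$.
\end{remark}

\section{Enumerating All Solutions}

\subsection{Necessary Conditions for Polynomial Delay}

When $I$ is unsatisfiable, $\B_I$ has only polynomially many solutions. Theorem~\ref{thm:reduction} therefore also applies to algorithms that list all solutions in any order.

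\begin{theorem}\label{thm:necessary}\mbox{}
\begin{enumerate}
\item[(1)] If a query $Q$ can be enumerated with delay $O(n^c)$, where $c\geq1$, then $c\geq\alpha_d(Q)-d$ for every $d$.
\item[(2)] Assume $\FPT\neq\Wone$, and let $\boQ$ be a recursively enumerable class of bounded arity. If $\boQ$ can be enumerated in FPT total time, and in particular if it can be enumerated WPD, then for every $d$ the function $\ctw_d$ is bounded on $\boQ$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) To decide $I$, enumerate at most $t_Q|B_I|^d$ solutions on $\B_I$ and look for a marked one. This takes time $O(\size{I}^{c+d})$.

(2) Suppose that the total time is at most $\mu(Q)(n+|Q(\B)|)^c$. Run the algorithm on $\B_I$ for $\mu(Q)(n+t_Qn^d)^c$ steps, where $n=\size{\B_I}$. If it finishes, inspect the output. If it does not, there are more than $t_Qn^d$ solutions, so one is marked and $I$ is satisfiable. For fixed $d$, this decides $I$ in time $\mu'(Q)\size{I}^{O(1)}$. Conclude as in the proof of Theorem~\ref{thm:fpt}. \eop
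\end{proof}

Let us see how the two lower bounds of~\cite{GS10} follow. First, suppose that each output variable of a conjunctive query is \emph{domain restricted}, that is, it is the only element of some unary relation of $\A$. Every endomorphism then fixes $o_\A$ and is decisive. By Proposition~\ref{prop:factor}, $\ctw_d$ is at most the treewidth of the core of $\A$. The pattern $(\A,\emptyset)$ gives equality, since every $g$-core contains a core of $\A$.

Second, suppose that the Gaifman graph of $\A$ is a grid whose four corners are the output variables. Endomorphisms do not increase distances in this graph, and every vertex lies on a shortest path between each pair of opposite corners. So an endomorphism fixing the corners preserves the distances to them, and is the identity (this rigidity was noted in~\cite{GS10}). For $d=4$ no tuple is escaping, so only the identity is decisive, and $\ctw_4$ is the treewidth of the grid. A minor-closed class of unbounded treewidth contains such a structure for every grid.

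\subsection{Tight Characterization for Bounded Breadth}

The necessary conditions become sufficient when the output variables cannot be moved in too many unrelated ways.

\begin{definition}\em
A query $Q$ has \emph{breadth at most $b$} if, for every $\T\in Q$ and every $E\subseteq Q(\T)$, there is $E'\subseteq E$ with $|E'|\leq b$ such that each tuple of $E$ has at most $b$ positions holding elements that do not occur in $E'$. \hfill$\Box$
\end{definition}

For $b\geq1$, this covers the queries with at most $b$ output positions (take $E'=\emptyset$). It covers the conjunctive queries in which all but $b$ output positions are domain restricted (take one tuple). It also covers all queries with $t_Q\leq b$ (take $E'=E$), such as the conjunctive queries with at most $b$ endomorphisms, whatever their output variables.

The next algorithm uses views that are legal in the sense of~\cite{GS10}, in that they contain the relevant projection of every homomorphism. In addition, they consist only of solutions, so their size is paid for by the output.

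\begin{theorem}\label{thm:breadth}
Assume $\FPT\neq\Wone$. Let $\boQ$ be a recursively enumerable class of queries of bounded arity and of breadth at most $b$. The following are equivalent:
\begin{enumerate}
\item[(1)] $\ctw_b$ is bounded on $\boQ$;
\item[(2)] $\boQ$ can be enumerated in incremental FPT time;
\item[(3)] $\boQ$ can be enumerated in FPT total time.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication $(2)\Rightarrow(3)$ is immediate, and $(3)\Rightarrow(1)$ is Theorem~\ref{thm:necessary}. We prove $(1)\Rightarrow(2)$, working with $d=b$.

Treat each member $\T\in Q$ in turn. Maintain a set $E\subseteq Q(\T)$, initially empty, and for each $\bar a\in E$ a view $V_{\bar a}$ with
\begin{equation}\label{eq:view}
\{\varphi(\bar a)\mid\varphi:\T\to\B\text{ is a homomorphism}\}\ \subseteq\ V_{\bar a}\ \subseteq\ Q(\B).
\end{equation}
Each solution is output the first time it enters a view. Once $o_\T\in E$, all the solutions contributed by $\T$ have been output.

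While $o_\T\notin E$, choose $E'$ as in the definition of breadth. Let $X$ be the set of elements occurring in $E'$, let $\pi=(\T,X)$, and put $\bar a=g_\pi(c_\pi)\in Q(\T)$. No tuple of $E$ is decisive for $\pi$, so $\bar a\notin E$.

Consider all maps $\chi:X\to B$ with $\chi(\bar a')\in V_{\bar a'}$ for every $\bar a'\in E'$. They are found by choosing one tuple from each of these views. For each $\chi$, enumerate the distinct tuples $h(c_\pi)$, where $h:\CC_\pi\to\B$ ranges over the homomorphisms that agree with $\chi g_\pi$ on $C_\pi\setminus Y_\pi$. As in the proof of Theorem~\ref{thm:alg}, these homomorphisms are described by an instance of $\CSP(\HG_\pi)$. By Fact~\ref{fact:known}(c), the enumeration has polynomial delay. Collect all these tuples in $V_{\bar a}$, and add $\bar a$ to $E$.

Every tuple of $V_{\bar a}$ is a solution. For any $\varphi:\T\to\B$, the map $\chi=\varphi|_X$ is considered, by~\eqref{eq:view} for the tuples of $E'$. The homomorphism $h=\varphi g_\pi|_{C_\pi}$ then yields $h(c_\pi)=\varphi(\bar a)$. So~\eqref{eq:view} is maintained.

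There are at most $|Q|\,t_Q$ iterations in all. Until $t$ solutions have been output, every view has fewer than $t$ tuples. So an iteration tries at most $t^b$ choices, and each inner enumeration lists at most $t$ tuples. Repetitions are detected with a search tree. Hence the algorithm outputs $t$ solutions, or finishes, within time $\mu(Q)\,t^{b+1}n^{O(1)}$. \eop
\end{proof}

\subsection{Tight Characterization for Cartesian Powers}

For a conjunctive query $Q$, let $Q^s$ be the disjoint union of $s$ copies of it, with the output tuples concatenated. Then $Q^s(\B)=Q(\B)^s$. We show that the optimal delay exponent of $Q^s$ is constant from $s=k+1$ on, and is given by the critical hypergraphs of $Q$, whatever its breadth. The proof buys time with cheap solutions, as in~\cite[Lemma~3.4]{BDGM09}, and releases them at a regular pace, as in~\cite{CS19,CK21}.

\begin{theorem}\label{thm:powers}
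Let $Q$ be a conjunctive query with $k$ variables, and let $s\geq k+1$.
\begin{enumerate}
\item[(1)] The infimum of the $c\geq1$ such that $Q^s$ can be enumerated with delay $O(n^c)$ is $\alpha_0(Q)$.
\item[(2)] Under the sparse hyperclique hypothesis, $Q^s$ can be enumerated with linear delay if, and only if, every hypergraph in $\Crit_0(Q)$ is acyclic.
\end{enumerate}
Moreover, assume $\FPT\neq\Wone$, and let $\boQ$ be a recursively enumerable class of conjunctive queries of bounded arity. Then $Q^{k+1}$ can be enumerated with FPT delay, given $Q\in\boQ$, if, and only if, $\ctw_0$ is bounded on $\boQ$.
\end{theorem}
\begin{proof}
Any $t^s$ elements of $Q(\B)^s$ involve at least $t$ elements of $Q(\B)$. So an enumeration of $Q^s$ solves $\ECSP_0(Q)$ within $t^s$ delays. The lower bounds follow from Theorems~\ref{thm:exponent}, \ref{thm:linear}, and~\ref{thm:fpt}.

For the upper bounds, let $M\geq n$ bound the time of one round. Run \alg\ with $d=0$ and without Step~4, and record the distinct solutions in the order in which they are found. By Theorem~\ref{thm:alg}, there is a constant $\kappa$, computable from $Q$, such that after $\kappa j^{k+1}M$ steps the run has found $j$ solutions or has finished.

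List the $s$-tuples of positive integers in order of their largest entry. The $i$th tuple has largest entry $\lceil i^{1/s}\rceil\leq2i^{1/s}$. Since $s\geq k+1$, after $\kappa2^{k+1}iM$ steps either the solutions with these indices are available or the run has finished. So simulate $\kappa2^{k+1}M$ steps before each output, and output the tuple of solutions with the next tuple of indices. If the run finishes with $N$ solutions, stop after $N^s$ outputs in all.

The delay is $O(M)$. In the three cases we may take $M=O(n^{\alpha_0(Q)+\varepsilon})$, $M=O(n)$, and $M=\mu(Q)n^{O(1)}$, respectively. \eop
\end{proof}

\subsection{What Remains Open}\label{sec:limits}

The queries of Example~\ref{ex:main} mark the limits of these results. On the class $\{Q_{\ell,1}\mid \ell\geq4\}$, the width $\ctw_0$ is bounded but $\ctw_3$ is not. By Theorem~\ref{thm:necessary}, the exponent of $t$ in Theorem~\ref{thm:fpt} cannot in general be made independent of the query, unless $\FPT=\Wone$.

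Next, let $s(\cdot)$ be computable, nondecreasing, and unbounded. By Example~\ref{ex:main2}, every $\ctw_d$ is bounded on the class $\{Q_{\ell,s(\ell)}\mid\ell\geq4\}$. For $s(\ell)=\ell$, this class is enumerable in FPT total time. Indeed, if $\B$ has no loop there are no solutions. Otherwise, if $\B$ admits $N$ homomorphisms from a triangle, there are at least $N^\ell$ solutions, and all homomorphisms from $K_\ell$ can be found by trying $\ell$-tuples of triangles.

For general $s(\cdot)$, however, FPT total time gives an algorithm for $\ell$-clique with running time $\mu(\ell)\size{G}^{O(s(\ell))}$. To see this, add an isolated loop to $G$. If $G$ has no $\ell$-clique, there are at most $(|V(G)|+1)^{3s(\ell)}$ solutions, so the enumeration can be run with a clock. Thus a converse of Theorem~\ref{thm:necessary}(2) for all classes would give clique algorithms whose exponent grows as slowly as any prescribed function $s$ of this kind. A classification of complete enumeration for all classes must take such quantitative questions into account, and we leave it open.

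\end{document}
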